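# In-Context Learning with Transformers: Softmax Attention Needs a Sphere to Form a Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Collins et al. (2024) explain in-context learning (ICL) through an *attention window*: pretraining turns a softmax head into a local average whose scale and directions fit the tasks. Their covariates lie on an ellipsoid or on a product of spheres. We show that the window depends on this geometry. Our lower bounds allow several heads, an arbitrary readout, and weights of any size that may vary with the context length $n$. For covariates on a closed analytic hypersurface in $\mathbb R^d$, a fixed number of heads can learn Lipschitz tasks if and only if the hypersurface is an ellipsoid. For covariates that fill a cube, the optimal loss of $H$ heads has order $H^{-2/d}+n^{-2/(d+2)}$. On the sphere itself, the window cannot exploit low-dimensional structure. Even if every task depends on one known coordinate, any fixed number of heads has the ambient rate $n^{-2/(d+1)}$. For $d\ge6$, the one-dimensional rate $n^{-2/3}$ takes $n^{1/3}$ heads, up to a logarithm. One head attains that rate if keys and queries are normalized after they are projected.

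## 1 Introduction

A softmax head returns a weighted average of the labels in its context, so it is often described as a kernel smoother. Collins et al. (2024) developed this description into an account of pretraining. They showed that the optimal head averages over a window around the query, and that the width of the window follows the Lipschitzness and noise of the tasks. For low-rank linear tasks, in two special cases, they also showed that the window ignores irrelevant directions.

Both results place the covariates on special surfaces. Their first theorem assumes an ellipsoid, and their second assumes a product of two spheres aligned with the task subspace. On these surfaces an inner product is a squared distance in disguise. On other surfaces it is not, but one might expect pretraining to compensate with larger weights, more heads, or a feed-forward network on top. This leads to our question.

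> *When can softmax attention form a window, and how much of that window can pretraining choose?*

We study the best loss of an attention layer over all of its weights and all readouts. Our answer is as follows.

> **Main Claim:** The window is created by the *geometry of the keys*. Among closed analytic hypersurfaces only ellipsoids support one, and on the sphere pretraining cannot stretch it enough to escape the ambient dimension.

**Outline.** The argument has two parts.

**(1) Only ellipsoids admit a window – Section 3.** On every other closed analytic hypersurface, and for full-dimensional covariates such as Gaussians, a fixed number of heads has an error floor (Theorem 3.1). On the cube we find the exact order of the loss in both $H$ and $n$ (Theorem 3.2). The obstruction there extends to label-dependent keys, stacked layers that reuse the covariates as keys, and ReLU key maps (Theorem 3.3).

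**(2) The sphere fixes the shape of the window – Section 4.** For spherical covariates and a fixed number of heads, a shared low-dimensional structure does not improve the rate at all. Exploiting it fully takes polynomially many heads (Theorem 4.1).

**Tightness of results.** One head suffices if normalization follows the key projection (Theorem 4.2). For Lipschitz tasks that depend on one known coordinate, with $d\ge6$, we obtain the following separation.

| Keys | Optimal loss, fixed $H$ | Heads needed for loss $O(n^{-2/3})$ |
|---|---|---|
| Not normalized (cube) | $\Theta(1)$ | $\Theta(n^{1/3})$ |
| Normalized before projection (sphere) | $\Theta(n^{-2/(d+1)})$ | $\Omega(n^{1/3}/\log n)$ and $O(n^{1/3})$ |
| Normalized after projection | $\Theta(n^{-2/3})$ | $1$ |

The last two rows model the two placements of normalization used in practice: on the input of the attention layer, and on its queries and keys (Henry et al., 2020). To our knowledge, this is the first separation between them in statistical rate.

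**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\psi\|_n^2=\sum_{i\le n}\psi(x_i)^2$. The constants $c,C$, and those hidden by $O,\Omega,\Theta$, may depend on the dimension, covariate law and noise level. They depend on $H$ only where $H$ is fixed. Rates are asserted for all sufficiently large $n$.

### 1.1 Additional Related Work

The closest earlier idea is that a single softmax cannot favor a key inside the convex hull of the other keys (Demeter et al., 2020), and that layer normalization removes such keys (Brody et al., 2023). That observation does not cover signed combinations of heads. It also cannot distinguish an ellipsoid from another strictly convex surface.

Nagler (2023) showed that a one-layer transformer with *fixed* weights does not localize. Here the weights are optimized for every $n$. For Gaussian linear tasks, softmax attention reduces to linear attention at infinite context length (see Barnfield et al., 2026). Bruno et al. (2026) derive scaling limits of a head on the sphere.

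Minimax or nearly minimax upper bounds for nonparametric ICL were proved by Kim et al. (2024), Shen et al. (2025), Ching et al. (2026) and Anato et al. (2026). These constructions use networks whose size grows with $n$. Lower bounds on the number of heads are known for low-rank heads (Amsel et al., 2025) and for Boolean functions (Rajaraman et al., 2026). Our heads have full rank and our bounds are statistical. We credit technical tools where they are used.

## 2 Preliminaries

**ICL regression tasks.** The covariates $x_1,\dots,x_{n+1}\in\mathbb R^d$ are i.i.d. with law $\mu$, and $x:=x_{n+1}$ is the query. For $i\le n$ the labels are $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. The task $f$ is drawn from a distribution $D$, independently of the covariates and noise.

Let $\mathcal F_k$ be the class of $1$-Lipschitz functions with $|f|\le1$ that depend only on the first $k$ coordinates. The relevant subspace is thus shared by all tasks and available to pretraining.

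**The softmax attention layer.** A head with query vector $\theta\in\mathbb R^d$ returns
$$o(\theta)=\frac{\sum_{i\le n}y_i\,e^{\theta\cdot x_i}}{\sum_{i\le n}e^{\theta\cdot x_i}}.$$
An *$H$-head predictor* has the form
$$T=\Psi\big(o(\theta_1(x)),\dots,o(\theta_H(x));\,x_1,\dots,x_{n+1}\big),\qquad \theta_h(x)=M_hx+b_h,\tag{ATTN}$$
where $\Psi$ is any measurable function.

The unit of Collins et al. is $T=o(Mx)$. As in their model, the attention scores do not use the labels. Since $\Psi$ sees all covariates, (ATTN) includes arbitrary value and output matrices, a residual connection, and any feed-forward network after the layer.

**Pretraining loss.** Define
$$\mathcal L^*_{n,H}(D)=\inf_{(M_h,b_h)_h,\,\Psi}\mathbb E\,(T-f(x))^2,\qquad \mathcal L^*_{n,H}(\mathcal F_k)=\sup_{D\text{ on }\mathcal F_k}\mathcal L^*_{n,H}(D).\tag{ICL}$$
The infimum is taken with full knowledge of $D$, $\mu$, $\sigma$ and $n$. A lower bound on it therefore applies to every pretraining procedure.

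**Remark 2.1 (Cancellation).** The weights of one head are log-linear in $x_i$, but several heads can do much more. Large multiples of differences between nearly equal heads produce polynomials in $x_i$, and a polynomial can peak anywhere. The main difficulty is to control these cancellations with no bound on the weights.

## 3 Only Ellipsoids Admit an Attention Window

Our first theorem shows that the ellipsoid assumed by Collins et al. cannot be replaced by any other closed analytic hypersurface.

**Theorem 3.1.** *There is a distribution $D_0$ on $\mathcal F_d$, depending only on $d$, such that the following hold for every $\sigma\ge0$.*

*(i) Let $d\ge2$. Let $\mu$ have a positive density on a compact connected real-analytic hypersurface $X\subset\mathbb R^d$ without boundary. If $X$ is an ellipsoid, then $\mathcal L^*_{n,1}(\mathcal F_d)=O(n^{-2/(d+1)})$. Otherwise,*
$$\liminf_{n\to\infty}\mathcal L^*_{n,H}(D_0)>0\quad\text{for every fixed }H.\tag{1}$$

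*(ii) If the restriction of $\mu$ to some nonempty open set has a positive Lebesgue density, then (1) holds.*

For example, dividing Gaussian covariates by their $\ell_2$ norm makes one head consistent. Dividing them by their $\ell_4$ norm leaves every fixed number of heads inconsistent, although the $\ell_4$ sphere is strictly convex.

The proof shows that a sum of $H$ exponentials can concentrate at a point only if one of its exponents is nearly normal to the surface there (Lemma B.2). Some nonzero affine map must therefore send each query to a normal vector, and this forces an ellipsoid. The details are in Appendix C.

**The exact loss without normalization.** For uniform covariates on a cube we can determine the floor.

**Theorem 3.2.** *Let $\mu$ be uniform on $[0,1]^d$, let $1\le k\le d$, and let $\sigma>0$. Uniformly in $H\ge1$,*
$$\mathcal L^*_{n,H}(\mathcal F_k)=\Theta\big(H^{-2/k}+n^{-2/(k+2)}\big).$$
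*The lower bound $\Omega(H^{-2/k})$ also holds when $\sigma=0$, and when each $\theta_h$ is an arbitrary function of $x$.*

The upper bound is attained by heads that ignore the query and compute $H$ fixed linear statistics of the labels. On flat data, query-dependent softmax weights therefore give no improvement in order over a series estimator with $H$ terms.

**Larger models.** We next consider three ways of enlarging (ATTN).

**Theorem 3.3.** *Let $\mu$ be uniform on $[0,1]^d$ and let $\sigma\ge0$. In each case below there is a distribution on $\mathcal F_d$ on which every model of the stated kind has the stated loss.*

*(a) **Unrestricted weights.** Head $h$ has scores $\theta_h(x)\cdot x_i+\tau_h(x)y_i$ and averages the tokens $(x_i,y_i)$. For each $x$, the prediction is an affine function of the $H$ averages. The loss is $\Omega((H\log 2H)^{-2/d})$.*

*(b) **Stacked layers.** Token $i$ carries a vector $v_i$, initially $(y_i,0,\dots,0)$ plus a function of the covariates, with $y_{n+1}=0$. Layer $l$ applies*
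$$v_i\leftarrow v_i+\sum_hW_{l,h}\sum_{j\le n}\operatorname{softmax}_j(\theta_{l,h,i}\cdot x_j)\,v_j,$$
*where each $\theta_{l,h,i}$ is any function of the covariates. The prediction is a coordinate of $v_{n+1}$. If $\prod_l(1+\sum_h\|W_{l,h}\|)\le G$ with $G\ge2$, the loss is $\Omega((\log G)^{-2})$.*

*(c) **Piecewise affine keys.** In (ATTN), the keys $x_i$ are replaced by features that are affine on each region cut out by $P$ hyperplanes. The loss is $\Omega((P+1)^{-2}H^{-2/d})$.*

Part (a) covers a multi-head layer with no restriction on its key, query or value matrices. By part (b), a stack of fixed depth with polynomially many heads and polynomially large values has loss $\Omega(1/\log^2n)$. By part (c), a ReLU key network of fixed size cannot replace normalization. Theorems 3.2 and 3.3 are proved in Appendix D.

## 4 The Sphere Fixes the Shape of the Attention Window

We now return to the sphere, where windows exist. If all tasks depend on one coordinate, the ideal window is a thin band around a level set of that coordinate. Such a band contains far more examples than a round window of the same thickness, and it gives the rate $n^{-2/3}$. A small number of heads cannot imitate it.

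**Theorem 4.1.** *Let $\mu$ have a smooth positive density on $\mathbb S^{d-1}$, and let $\sigma>0$.*

*(a) For $d\ge3$, every fixed $H$ and every $1\le k\le d$,*
$$\mathcal L^*_{n,H}(\mathcal F_k)=\Theta\big(n^{-2/(d+1)}\big).$$

*(b) For $d\ge6$, uniformly in $H\ge1$,*
$$\Omega\big((nH\log 2H)^{-1/2}\big)\le\mathcal L^*_{n,H}(\mathcal F_1)\le O\big(H^{-2}+n^{-2/3}\big).$$

*Both lower bounds hold even when each $\theta_h$ is an arbitrary function of $x$.*

The rate in (a) does not depend on $k$, and it is attained by one head whose matrix is a multiple of the identity. By (b), loss $O(n^{-2/3})$ requires $\Omega(n^{1/3}/\log n)$ heads, and $O(n^{1/3})$ heads suffice. The proof is in Appendix E.

**Remark 4.2 (The low-rank solution).** Collins et al. obtain the minimizer $M=cBB^\top$, where the columns of $B$ span the task subspace, under an assumption that puts $B^\top x$ on a sphere. Suppose instead that $x$ is distributed on a sphere as in Theorem 4.1, and that $k<d$. Then $B^\top x$ fills a ball. Theorem 3.1(ii), applied in dimension $k$, gives a task distribution on which all matrices $cBB^\top$ share an error floor, while suitable multiples of the identity have vanishing loss. For these tasks the low-rank solution is not optimal at large $n$.

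**Normalizing after the projection.** A *normalized head* averages the labels with scores $w\,\kappa(x_i)\cdot\kappa(x)$, where $\kappa(z)=(Az+b)/|Az+b|$ and $w,A,b$ are trainable.

**Theorem 4.3.** *For every $\mu$ with bounded support and every $k\le d$, one normalized head of dimension $k+1$ has loss $O(n^{-2/(k+2)})$ on every task in $\mathcal F_k$.*

This is a classical kernel bound, proved in Appendix A for completeness. Its role is to show that the preceding lower bounds come from the placement of the normalization. A normalized head can choose the sphere on which its keys lie.

## 5 Conclusion

An attention layer can act as a local smoother only when its keys have suitable geometry. Flat covariates give an error floor, ellipsoids are the only closed analytic hypersurfaces that avoid one, and the sphere imposes the ambient rate. Normalizing after the key projection removes all three obstructions.

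**Limitations and Future Work.** **1.** Theorems 3.1 and 4.1 concern one attention layer whose scores do not use labels. Earlier layers of a deep transformer could reshape the keys. **2.** Theorem 3.1(i) uses both analyticity and the affine form of the queries. **3.** The constants in Theorems 3.1 and 4.1(a) come from compactness, so their dependence on $H$ is not explicit. **4.** Our hard tasks are nonparametric. The lower bounds do not apply to small families such as affine tasks.

## Appendix A: Preliminaries

### A.1 Task Distributions and a Lower Bound

Let $\varphi\not\equiv0$ be a smooth function on $\mathbb R^k$ that vanishes outside $(0,1)^k$ and satisfies $|\varphi|,|\nabla\varphi|\le1$. Except in Appendix E, we take $\varphi>0$ on $(0,1)^k$. For $\delta\in(0,1]$ and $j\in\mathbb Z^k$, put
$$\varphi_j(z)=\delta\,\varphi\big((z^{(1)},\dots,z^{(k)})/\delta-j\big).$$
*Cell $j$* is the set of points whose first $k$ coordinates lie in $\delta(j+(0,1)^k)$. We write $j(x)$ for the cell of the query.

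Let $D_\delta$ be the law of $f=\sum_j\xi_j\varphi_j$, where the $\xi_j$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. This is a distribution on $\mathcal F_k$.

Given the query, let $\mathcal E$ be the span of the $H$ functions $z\mapsto e^{\theta_h(x)\cdot z}$. For a function $g$, define
$$I(g)=\sup_{\psi\in\mathcal E}\frac{\big(\sum_{i\le n}g(x_i)\psi(x_i)\big)^2}{\|\psi\|_n^2},\qquad 0/0:=0.$$
The next lemma is a directional form of the van Trees inequality (Gill and Levit, 1995).

**Lemma A.1.** *Condition on all covariates and let $f\sim D_\delta$. Let $a\ne0$ be finitely supported, possibly depending on the covariates, and put $g=\sum_ja_j\varphi_j$. Then*
$$\mathbb E\,(T-f(x))^2\ge\frac{g(x)^2}{\pi^2|a|^2+I(g)/\sigma^2}.$$
*If $I(g)=0$, the term $I(g)/\sigma^2$ is omitted and $\sigma=0$ is allowed.*

*Proof.* Assume the left side is finite. Let $v$ be the orthogonal projection of $(g(x_i))_{i\le n}$ onto $\{(\psi(x_i))_{i\le n}:\psi\in\mathcal E\}$, so that $|v|^2=I(g)$.

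Move $(\xi,\epsilon)$ in the direction $(a,-v)$. The label vector moves orthogonally to that subspace, so $T$ does not change, while $f(x)$ changes at rate $g(x)$. The negative derivative of the log-density in this direction is
$$S=\pi\sum_ja_j\tan(\pi\xi_j/2)-v\cdot\epsilon/\sigma^2,\qquad \mathbb E S^2=\pi^2|a|^2+|v|^2/\sigma^2.$$
Integration by parts along each line in this direction gives $g(x)=\mathbb E[(f(x)-T)S]$. Apply Cauchy–Schwarz. ∎

We also use the following fact. If $\mathcal U\subset L^2(\mu)$ is a fixed space of dimension at most $H$, then expansion in an orthonormal basis gives
$$Z:=\sup_{u\in\mathcal U}\frac{|\sum_{i\le n}u(x_i)-n\int u\,d\mu|}{\sqrt n\,\|u\|_{L^2(\mu)}},\qquad \mathbb EZ^2\le H.\tag{2}$$

### A.2 Upper Bounds

**Lemma A.2.** *Let $\kappa$ map the support of $\mu$ into a unit sphere. Suppose that, for $t\le1$, its image meets $O(t^{-m})$ cubes of the grid of side $t$. Suppose $|f|\le1$ and $|f(z)-f(z')|\le C|\kappa(z)-\kappa(z')|$. Then the head with scores $n^{2/(m+2)}\kappa(x_i)\cdot\kappa(x)$ has loss $O(n^{-2/(m+2)})$.*

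*Proof.* Put $t=n^{-1/(m+2)}$ and $\kappa_i=\kappa(x_i)$. The weights are proportional to $K_i=\exp(-|\kappa_i-\kappa_{n+1}|^2/2t^2)$. Let $N_i$ count the keys, among all $n+1$, in the cube of $\kappa_i$.

If $N_{n+1}\ge2$, then $\sum_{i\le n}K_i\ge cN_{n+1}$. Use Jensen's inequality for the bias and $K_i^2\le K_i$ for the variance. Given the covariates, the loss is then at most
$$\frac C{N_{n+1}}\Big(1+\sum_{i\le n}K_i|\kappa_i-\kappa_{n+1}|^2\Big).$$
This also holds if $N_{n+1}=1$, since the loss never exceeds $4+\sigma^2$.

By exchangeability, we may average this bound over the $n+1$ choices of query. The numbers $1/N_i$ sum to one on each occupied cube. The first term therefore contributes $O(t^{-m}/n)$, and the second contributes at most
$$C\sup_p\sum_{\text{cubes }Q}\ \sup_{p'\in Q}|p-p'|^2e^{-|p-p'|^2/2t^2}=O(t^2).\qquad∎$$

For the ellipsoid $(z-z_0)^\top M(z-z_0)=1$, take $\kappa(z)=M^{1/2}(z-z_0)$ and $m=d-1$. Up to a term independent of $i$, the scores are those of $\theta(x)=n^{2/(d+1)}M(x-z_0)$. This proves the upper bounds in Theorems 3.1 and 4.1(a).

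For Theorem 4.3, take $\kappa(z)=(u,1)/|(u,1)|$, where $u$ consists of the first $k$ coordinates of $z$. This map is bi-Lipschitz in $u$ on bounded sets, so the lemma applies with $m=k$.

**Lemma A.3.** *If $\mu$ has bounded support, then $\mathcal L^*_{n,H}(\mathcal F_k)=O(H^{-2/k}+n^{-2/(k+2)})$.*

*Proof.* Let $K=\min(\lfloor H^{1/k}\rfloor,\lceil n^{1/(k+2)}\rceil)$, and use the constant queries $\theta\in\{0,\dots,K-1\}^k\times\{0\}^{d-k}$. Then $\mathcal E$ consists of the polynomials of degree less than $K$ in each of $e^{z^{(1)}},\dots,e^{z^{(k)}}$. On a bounded box, $f$ is Lipschitz in these variables. Jackson's theorem therefore gives a uniform approximation from $\mathcal E$ with error $O(1/K)$.

The readout knows the softmax denominators. It can thus return $n^{-1}\sum_i\sum_ly_i\psi_l(x_i)\psi_l(x)$, where $(\psi_l)$ is an orthonormal basis of $\mathcal E$ in $L^2(\mu)$. Its loss is at most $CK^{-2}+(1+\sigma^2)K^k/n$. ∎

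## Appendix B: Where a Sum of Exponentials Can Concentrate

Let $B$ be the closed unit ball of $\mathbb R^m$, and let $\Lambda$ be a compact semialgebraic parameter set. The first lemma is a standard property of analytic families (cf. Françoise and Yomdin, 1997).

**Lemma B.1.** *Let $G(\lambda,s)$ be real-analytic near $\Lambda\times B$. Every sequence of nonzero functions $G(\lambda_q,\cdot)$ has a subsequence that, after multiplication by positive scalars, converges on $B$ with all derivatives to a nonzero analytic function.*

*Proof.* For small $\eta>0$, $G$ extends holomorphically in $s$ to a neighborhood of $\Omega=\{s\in\mathbb C^m:\operatorname{dist}(s,B)\le\eta\}$. Put $a(\lambda)=\max_\Omega|G(\lambda,\cdot)|$ and $b(\lambda)=\max_B|G(\lambda,\cdot)|$. By Montel's theorem applied to $G/b$, it suffices to show that $a\le Cb$ on $\Lambda$.

The set $\{(\lambda,\tau):0<\tau\le1,\ b(\lambda)<\tau a(\lambda)\}$ is subanalytic, because globally subanalytic sets are closed under projections and Boolean operations (van den Dries, 1986). If no constant $C$ works, the closure of this set contains a point with $\tau=0$. The curve selection lemma (Hironaka, 1973) then gives an arc $(\lambda(t),\tau(t))$, analytic at $t=0$, that starts at this point and lies in the set for small $t>0$.

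Along the arc, $G(\lambda(t),s)=t^l(G_l(s)+O(t))$ uniformly on $\Omega$, for some $l\ge0$ and some holomorphic $G_l\not\equiv0$. Such a function cannot vanish identically on $B$. Hence $b/a$ has a positive limit along the arc, which contradicts $\tau(t)\to0$. ∎

**Lemma B.2.** *Let $\gamma_\lambda(s)\in\mathbb R^d$ be real-analytic near $\Lambda\times B$, and suppose no $\gamma_\lambda(B)$ lies in a hyperplane. Fix $H$, an integer $r\ge0$, and $\zeta>0$. There is $c\in(0,1)$ with the following property. Suppose that each of $\theta_1,\dots,\theta_H$ satisfies*
$$|\theta_h|\le1/\zeta\qquad\text{or}\qquad|\nabla(\theta_h\cdot\gamma_\lambda)(0)|\ge\zeta|\theta_h|.\tag{3}$$
*Then for every linear combination $\psi$ of the functions $e^{\theta_h\cdot\gamma_\lambda}$, there is a ball of radius $c$ in $B$ on which*
$$|\psi|\ge c\,\|\psi\|_{C^r(cB)}.$$

*Proof.* Suppose not, and choose a counterexample $(\lambda_q,(\theta_{h,q})_h,\psi_q)$ for each $c=1/q$. We will find a subsequence, a fixed ball $B'\subset B$ and a fixed $c'>0$ such that $|\psi_q|\ge c'\|\psi_q\|_{C^r(B/q)}$ on $B'$. This is a contradiction. We pass to subsequences freely.

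*Step 1: group the exponents.* Assume $\lambda_q\to\lambda$. Assume also that each $\theta_{h,q}$, and each difference $\theta_{h,q}-\theta_{h',q}$, is either bounded or tends to infinity with convergent direction. Group together exponents whose differences are bounded, and discard groups whose sum vanishes identically. Choose one representative $\theta_{l,q}$ from each remaining group.

After factoring out the representative and rescaling the coefficients, each group belongs to an analytic family with compact parameter set. Lemma B.1 gives
$$\psi_q=\sum_lw_{l,q}\,g_{l,q},\qquad w_{l,q}=A_{l,q}\,e^{\theta_{l,q}\cdot\gamma_{\lambda_q}},\qquad A_{l,q}>0,$$
where $g_{l,q}\to g_l$ in $C^r(B)$ and each $g_l$ is analytic and nonzero.

*Step 2: different groups do not cancel.* For $l\ne l'$, consider
$$\frac{\log(w_{l,q}/w_{l',q})}{|\theta_{l,q}-\theta_{l',q}|}.$$
Along a subsequence this tends uniformly to $+\infty$, to $-\infty$, or to a function $a+\nu\cdot\gamma_\lambda$ with $|\nu|=1$. In the last case the limit is analytic and nonconstant.

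Let $Y$ be the union of the zero sets of these limits and of the $g_l$. It is closed and nowhere dense. On a closed ball $B'\subset B\setminus Y$, each ratio $w_{l,q}/w_{l',q}$ tends uniformly to $0$ or to $\infty$. One group therefore dominates, and for large $q$,
$$|\psi_q|\ge c(B')\max_lw_{l,q}\quad\text{on }B'.\tag{4}$$

*Step 3: choose the ball.* Let $l$ index the group with the largest $C^r(B/q)$ norm. We may assume $l$ does not depend on $q$. Then
$$\|\psi_q\|_{C^r(B/q)}\le C(1+|\theta_{l,q}|)^r\,e^{C|\theta_{l,q}|/q}\,w_{l,q}(0).\tag{5}$$
If $\theta_{l,q}$ is bounded, (4) and (5) give the claim for any such $B'$.

Otherwise its direction tends to some $\nu$, and (3) gives $\nabla(\nu\cdot\gamma_\lambda)(0)\ne0$. We can therefore choose $B'\subset B\setminus Y$ and $\eta>0$ with $\nu\cdot(\gamma_\lambda-\gamma_\lambda(0))\ge2\eta$ on $B'$. For large $q$ we have $w_{l,q}\ge e^{\eta|\theta_{l,q}|}w_{l,q}(0)$ on $B'$. Again (4) and (5) give the claim. ∎

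## Appendix C: Rigidity of the Attention Window

**Lemma C.1.** *Let $X$ be as in Theorem 3.1(i), and let $(M,b)\ne0$. If $V(z)=Mz+b$ is normal to $X$ on a set of positive surface measure, then $X$ is an ellipsoid.*

*Proof.* The squared length of the tangential part of $V$ is analytic on $X$, so it vanishes everywhere. The hypersurface bounds a bounded domain $O$, with outer normal $\nu$. The divergence theorem gives $\int_XV\nu^\top=\operatorname{vol}(O)M$. The integrand is symmetric, so $M$ is symmetric.

Hence $V=\nabla p$ for the nonconstant polynomial $p(z)=\frac12z^\top Mz+b\cdot z$, and $p$ is constant on $X$. After a change of sign, $p$ has a minimum at some $z_0\in O$ that is strictly below its value on $X$. Thus $M\succeq0$, and $X$ lies in a level set $(z-z_0)^\top M(z-z_0)=t$ with $t>0$.

This level set is a smooth hypersurface, and $X$ is open and closed in it. If $M$ were singular, $X$ would contain a line. So $M\succ0$ and $X$ is the whole ellipsoid. ∎

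For $\psi\in\mathcal E$, write
$$L_j(\psi)=\sum_{i\le n}\varphi_j(x_i)\psi(x_i).$$
Then $I(\sum_ja_j\varphi_j)=0$ exactly when $\sum_ja_jL_j=0$ on $\mathcal E$.

**Proof of Theorem 3.1.** The upper bound was proved in Appendix A. For the lower bounds, take $k=d$ and $D_0=\sum_{l\ge1}2^{-l}D_{2^{-l}}$. In case (ii), let $X$ denote the open set, so that every vector is tangent to $X$. In both cases, every hyperplane meets $X$ in a null set.

Suppose the loss of some $H$-head predictors tends to zero along a sequence of context lengths. Pass to a subsequence on which each $(M_h,b_h)$ is bounded or tends to infinity with a limiting direction $(\bar M_h,\bar b_h)$.

For almost every $x\in X$, each vector $\bar M_hx+\bar b_h$ has a nonzero tangential part. This follows from Lemma C.1 in case (i) and is immediate in case (ii). Fix such an $x$ that lies on no dyadic cell boundary, and an analytic chart $\gamma:B\to X$ with $\gamma(0)=x$.

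The vectors $\theta_h(x)$ satisfy (3) for some $\zeta>0$ and all large $n$. By Lemma B.2, there is $c>0$, independent of $n$, such that every $\psi\in\mathcal E$ satisfies
$$|\psi|\ge c\sup_{\gamma(cB)}|\psi|\quad\text{on }\gamma(B')\tag{6}$$
for some ball $B'\subset B$ of radius $c$. If the supremum is positive, $\psi$ has constant sign on $\gamma(B')$.

Choose a dyadic $\delta$ so small that the following hold.

- Cell $j(x)$ meets the support of $\mu$ only inside $\gamma(cB)$.
- For every ball $B'\subset B$ of radius $c$, some cell $j\ne j(x)$ of positive mass meets the support of $\mu$ only inside $\gamma(B')$.

Let $J$ be the finite set of cells other than $j(x)$ that have positive mass and meet $\gamma(B)$. By the law of large numbers, with probability tending to one, $\sum_i\varphi_j(x_i)\ge c'n$ for all $j\in J$. On this event, (6) gives
$$|L_{j(x)}(\psi)|\le n\sup_{\gamma(cB)}|\psi|\le C\max_{j\in J}|L_j(\psi)|\qquad\text{for all }\psi\in\mathcal E.$$
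By the Hahn–Banach theorem, $L_{j(x)}+\sum_{j\in J}a_jL_j=0$ on $\mathcal E$ for some coefficients with $\sum_{j\in J}|a_j|\le C$.

The function $g=\varphi_{j(x)}+\sum_{j\in J}a_j\varphi_j$ has $I(g)=0$ and $g(x)=\varphi_{j(x)}(x)>0$. The component $D_\delta$ has positive weight in $D_0$. By Lemma A.1, the loss conditional on $x$ therefore has a positive lower limit. This holds for almost every $x\in X$, so Fatou's lemma gives a contradiction. ∎

## Appendix D: Flat Covariates

In this appendix $\mu$ is uniform on $[0,1]^d$. A *block* is a translate of $\{0,\dots,K-1\}^k$ in $\mathbb Z^k$. A cell is *interior* if all cells of all blocks containing it project into $[0,1]^k$.

The next lemma averages over translations. Deterministic bounds of this kind are known for exponential sums and shift-invariant spaces (Borwein and Erdélyi, 2000; Ostrovsky et al., 2016). We apply the averaging to the law of the sample, which avoids any need for concentration.

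**Lemma D.1.** *Let $\mathcal E$ be a translation-invariant space of functions of dimension at most $K^k/4$, and let $j_0$ be an interior cell. With probability at least $1/2$, there is a vector $a$, supported on a block containing $j_0$, such that*
$$a_{j_0}=1,\qquad|a|^2\le2,\qquad\sum_ja_jL_j=0\ \text{ on }\mathcal E.$$

*Proof.* For a block $Q$, let $\Pi_Q$ be the orthogonal projection of $\mathbb R^Q$ onto $\{(L_j(\psi))_{j\in Q}:\psi\in\mathcal E\}$. Its diagonal entries $\ell(j,Q)$ sum to at most $\dim\mathcal E$.

The sample points in two blocks inside the cube have the same law up to translation, and $\mathcal E$ is translation-invariant. Hence $\mathbb E\,\ell(j,Q)$ depends only on the position of $j$ within $Q$. As $Q$ ranges over the blocks containing $j_0$, this position takes all $K^k$ values. Some such block therefore has $\mathbb E\,\ell(j_0,Q)\le1/4$.

By Markov's inequality, $\ell:=\ell(j_0,Q)\le1/2$ with probability at least $1/2$. Take $a=(\mathrm{Id}-\Pi_Q)\mathbf 1_{j_0}/(1-\ell)$. Then $a_{j_0}=1$ and $|a|^2=1/(1-\ell)$. ∎

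Unless stated otherwise, take $\delta=1/(8K)$. Call the query *good* if $j(x)\in\{3K,\dots,5K-1\}^k$ and $\varphi_{j(x)}(x)\ge\frac\delta2\max\varphi$. The query is good with probability bounded below. In that case, every block containing $j(x)$ lies over $[1/4,3/4]^k$.

**Proof of Theorem 3.2.** The upper bound is Lemma A.3. Condition on a good query. The space $\mathcal E$ is then fixed and translation-invariant. Lemmas D.1 and A.1 with $K=\lceil(4H)^{1/k}\rceil$ give loss $\Omega(\delta^2)=\Omega(H^{-2/k})$.

For the other term, take $K=\lceil n^{1/(k+2)}\rceil$ and $g=\varphi_{j(x)}$. Then $\mathbb E\,I(g)\le\mathbb E\|g\|_n^2\le n\delta^{k+2}\le1$. Lemma A.1 and Jensen's inequality give loss $\Omega(n^{-2/(k+2)})$. ∎

In the remaining proofs of this appendix, $k=d$.

**Proof of Theorem 3.3(a).** Condition on a good query. Consider the $N=(d+2)H$ functions of a token $(z,y)$ obtained by multiplying $e^{\theta_h\cdot z+\tau_hy}$ by $1$, by $y$, or by a coordinate of $z$. Let $S\in\mathbb R^N$ collect their sums over the context. Let $S_Q$ collect their sums over the tokens in a block $Q$. Translating the covariates transforms these vectors linearly.

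Predict that $\xi_{j(x)}>0$ exactly when $T>0$, and let $p$ be the probability that this prediction is correct. After clearing the positive denominators, the condition $T>0$ says that a polynomial in $S$ of degree at most $H$ is positive.

Fix a reference block $Q_0$ inside the cube and a position $j\in Q_0$. Let $Q$ be the block in which $j(x)$ has that position. Given the number of tokens in $Q$, the vector $S-S_Q$ is independent of the tokens and coefficients in $Q$.

Translating $Q$ to $Q_0$, we obtain a random polynomial $P_j$ of degree at most $H$ such that the test $P_j(S_{Q_0})>0$ predicts the sign of $\xi_j$ with probability $p$. Given the number of tokens in $Q_0$, all the $P_j$ can be drawn independently of the contents of $Q_0$.

Condition on that number and on the polynomials. The $R=K^d$ signs of $(\xi_j)_{j\in Q_0}$ remain independent and uniform. By Warren's bound, $R\ge N$ polynomials of degree at most $H$ in $N$ variables have at most $(8eHR/N)^N\le(8eR)^N$ sign vectors (Goldberg and Jerrum, 1995). The maximal inequality for sums of independent signs, applied to the fraction of correct predictions, gives
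$$p\le\frac12+\sqrt{\frac{N\log(8eR)}{2R}}.$$
This is at most $3/4$ when $K=\lceil(CH\log2H)^{1/d}\rceil$ with $C$ large.

We have $|\xi_{j(x)}|\ge1/16$ with probability at least $7/8$. So with probability at least $1/8$, the predicted sign is wrong and $|f(x)|\ge c\delta$. The loss is $\Omega(\delta^2)$. ∎

**Proof of Theorem 3.3(b).** Condition on a good query. Apply Lemma D.1 to the polynomials of degree at most $p$, with $K=4(p+1)$. With probability at least $1/2$, this gives $g=\sum_ja_j\varphi_j$ with the following properties:

- $g$ is supported in $[1/4,3/4]^d$, with $|g|\le\sqrt2\,\delta$ and $g(x)\ge c\delta$;
- $\sum_ig(x_i)\psi(x_i)=0$ for every polynomial $\psi$ of degree at most $p$.

Let $o_g(\theta)$ be the output of a head on the labels $g(x_i)$. If $|\theta|_1\le p/10$, we may subtract from $e^{\theta\cdot z}$ its Taylor polynomial of degree $p$ in the numerator. This gives
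$$|o_g(\theta)|\le\sqrt2\,\delta\,e^{p/5}(e/10)^p\le\sqrt2\,\delta e^{-p}.$$

For large $n$, with probability at least $3/4$, each corner cube of side $1/8$ contains at least $cn$ points. On the corner selected by the signs of $\theta$, every score exceeds every score on $[1/4,3/4]^d$ by at least $|\theta|_1/8$. Hence $|o_g(\theta)|\le C\delta e^{-|\theta|_1/8}$. With probability at least $1/4$ both events hold, and then
$$\sup_\theta|o_g(\theta)|\le C\delta e^{-p/80}.$$

Expand the network as a sum over paths through its heads. Since $y_{n+1}=0$, each path from the labels to the output uses at least one head. Adding $g$ to the task changes the contribution of a path by a product of value matrices times an average of numbers $o_g(\theta)$. So $T$ changes by at most $CG\delta e^{-p/80}$. This is at most $g(x)/2$ when $p=\lceil C'\log G\rceil$ with $C'$ large.

The integration by parts in Lemma A.1, now in the direction $(a,0)$, gives $\mathbb E[(f(x)-T)S]\ge g(x)/2$ with $\mathbb ES^2\le2\pi^2$. The loss is $\Omega(\delta^2)=\Omega((\log G)^{-2})$. ∎

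**Proof of Theorem 3.3(c).** Take $K=\lceil(4H)^{1/d}\rceil$ and $\delta=\eta/(K(P+1))$. The query lies within distance $2K\sqrt d\,\delta$ of one of the $P$ hyperplanes, or of a face of the cube, with probability $O(\eta)$.

Choose $\eta$ to be a small constant. With probability bounded below, this event fails and $\varphi_{j(x)}(x)\ge c\delta$. The keys are then affine on the union of the blocks containing $j(x)$. There the span of the unnormalized attention weights agrees with a translation-invariant space of dimension at most $H$. Lemmas D.1 and A.1 give loss $\Omega(\delta^2)$. ∎

## Appendix E: The Window on the Sphere

### E.1 Proof Sketch

We perturb the task by an oscillating bump on a band of thickness $\delta$ through the query. For part (a), a rescaled form of Lemma B.2 shows that every $\psi\in\mathcal E$ is smooth away from $2H$ points. The oscillation then hides the bump everywhere except near those points.

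For part (b), we slice the sphere into products of two smaller spheres. On each slice, $\psi$ is a kernel of rank at most $H$, whereas the band resembles the diagonal of a matrix of size $1/\delta$.

### E.2 Full Proof

The upper bounds are in Appendix A. Since $\mathcal F_1\subset\mathcal F_k$, it suffices to prove the lower bounds for $k=1$. Put $m=d-1$. Choose $\varphi$ with $\int\varphi(s)s^l\,ds=0$ for $0\le l<d$; a multiple of the $d$-th derivative of a bump will do.

Condition on a query whose cell lies over $[-1/2,1/2]$. Put $g=\varphi_{j(x)}$, and let $\mathcal S$ be the band in which this cell meets the sphere. The integral of $g(x)^2$ over such queries is $\Omega(\delta^2)$. By Lemma A.1, the loss is $\Omega(\delta^2)$ once we show that
$$I(g)\le C\quad\text{with probability at least }1/2,\tag{7}$$
uniformly in $\theta_1,\dots,\theta_H$.

**Proof of Theorem 4.1(a).** Take $\delta=n^{-1/(m+2)}$. Let $\mathcal P$ consist of the points $\pm\theta_h/|\theta_h|$ with $\theta_h\ne0$, and put $\rho(z)=\min(\operatorname{dist}(z,\mathcal P),1/4)$.

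*Step 1: smoothness away from $\mathcal P$.* Fix $z$ on the sphere with $\rho=\rho(z)\ge\delta$. Use the chart $s\mapsto\rho s+\sqrt{1-\rho^2|s|^2}\,z$ on the unit ball of $z^\perp$. Let $\theta^{\rm tan}$ be the component of $\theta$ in $z^\perp$. In this chart, the score of $\theta$ is a constant plus $\theta'\cdot\gamma_\rho(s)$, where
$$\gamma_\rho(s)=\Big(s,\ \frac{-|s|^2}{1+\sqrt{1-\rho^2|s|^2}}\Big),\qquad\theta'=(\rho\,\theta^{\rm tan},\ \rho^2\,\theta\cdot z).$$
The family $\gamma_\rho$, for $\rho\in[0,1/4]$, satisfies the hypotheses of Lemma B.2. The definition of $\rho$ gives $|\theta_h^{\rm tan}|\ge\rho|\theta_h|/2$, so each $\theta_h'$ satisfies (3) with $\zeta=1/3$.

Apply the lemma with $r=d$. Every $\psi\in\mathcal E$ then satisfies $|\psi|\ge c\max_{l\le d}\rho^l|\nabla^l\psi(z)|$ on some cap of radius $c\rho$, where derivatives are taken along the sphere.

Since $n\delta^m=n^{2/(m+2)}$, with probability tending to one every cap of radius $t\in[c\delta,1]$ contains at least $c'nt^m$ sample points. This follows from a Chernoff bound and a union bound over nets at dyadic radii. On this event, for all $\psi\in\mathcal E$ and $0\le l\le d$,
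$$|\nabla^l\psi(z)|\le Cn^{-1/2}\rho(z)^{-l-m/2}\|\psi\|_n\qquad\text{whenever }\rho(z)\ge\delta.\tag{8}$$

*Step 2: the part near $\mathcal P$.* Write points of $\mathcal S$ as $(t,\sqrt{1-t^2}\,\omega)$ with $\omega\in\mathbb S^{d-2}$. Each $\omega$ determines an arc across the band, of length at most $2\delta$. Call the arc *near* if $\rho<\delta$ somewhere on it, and *far* otherwise. Split $g=g_1+g_2$ into its near and far parts.

Near arcs lie within $3\delta$ of $\mathcal P$. The number $N$ of sample points on them therefore has mean $O(n\delta^m)=O(\delta^{-2})$. By Cauchy–Schwarz,
$$\Big|\sum_ig_1(x_i)\psi(x_i)\Big|\le\delta\sqrt N\,\|\psi\|_n.\tag{9}$$

*Step 3: the far part.* On a far arc, $\rho$ varies by a factor of at most $3$. The density of $\mu$ is smooth and positive in $(t,\omega)$. On each far arc, expand the product of $\psi$ and this density in $t$ to order $d-1$. The polynomial part integrates to zero against $g$, and (8) bounds the remainder. Since $\mu\{\rho\le t\}\le Ct^m$,
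$$n\Big|\int g_2\psi\,d\mu\Big|\le C\sqrt n\,\delta^{d+1}\|\psi\|_n\int_{\rho\ge\delta}\rho^{-d-m/2}\,d\mu\le C\sqrt{n\delta^{m+2}}\,\|\psi\|_n=C\|\psi\|_n.$$
Also by (8),
$$n\int g_2^2\psi^2\,d\mu\le C\delta^2\log(1/\delta)\,\|\psi\|_n^2.$$

Combine these bounds with (9), and apply (2) to the space $g_2\mathcal E$. We obtain
$$I(g)^{1/2}\le\delta\sqrt N+C+CZ\delta\sqrt{\log(1/\delta)}.$$
Markov's inequality gives (7). ∎

For part (b) we need a rank inequality that tolerates the removal of a small set, because $\psi$ may be very large on a set that the sample misses.

**Lemma E.1.** *Let $\nu=\nu_1\otimes\nu_2$ be a product probability measure. Let $\mathcal S$ be a set whose sections in both variables have measure at most $\alpha>0$, and let $A$ be a set with $\nu(A^c)=\eta$. If $\psi(u,v)=\sum_{h\le H}p_h(u)q_h(v)$, then*
$$\Big(\int_{\mathcal S\cap A}|\psi|\,d\nu\Big)^2\le C\big(H\alpha^2+\alpha\sqrt{H\eta}\big)\int_A\psi^2\,d\nu.$$

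*Proof.* Draw $N$ independent pairs $(u_i,v_i)$ from $\nu$, and let $J=\{i:(u_i,v_i)\in\mathcal S\}$. *Keep* $i\in J$ if both $(u_i,v_j)$ and $(u_j,v_i)$ lie in $A$ for every $j\in J$.

The matrix $(\psi(u_i,v_j))$ on the kept indices has rank at most $H$. The sum of its absolute diagonal entries is at most its nuclear norm, and hence at most $\sqrt H$ times its Frobenius norm. The expected squared Frobenius norm is at most
$$\mathbb E\sum_{i,j\in J}(\psi^2\mathbf 1_A)(u_i,v_j)\le(N+N^2\alpha^2)\int_A\psi^2\,d\nu.$$
Here, for $i\ne j$, integration over $v_i$ and over $u_j$ each gives a factor of at most $\alpha$.

For $(u,v)\in\mathcal S\cap A$, let $\beta(u,v)$ be the probability that index $1$ is not kept, given $(u_1,v_1)=(u,v)$. A union bound and the same integration give $\int_{\mathcal S\cap A}\beta\,d\nu\le2N\alpha^2\eta$.

Split $|\psi|=|\psi|(1-\beta)+|\psi|\beta$. Bound the first part using the matrix, and the second by Cauchy–Schwarz and $\beta^2\le\beta$. This gives
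$$\int_{\mathcal S\cap A}|\psi|\,d\nu\le\Big(\sqrt{H/N+H\alpha^2}+\sqrt{2N\alpha^2\eta}\Big)\Big(\int_A\psi^2\,d\nu\Big)^{1/2}.$$
Take $N=\lceil\alpha^{-1}\sqrt{H/\eta}\,\rceil$, or let $N\to\infty$ if $\eta=0$. ∎

**Proof of Theorem 4.1(b).**

*Step 1: slice the sphere.* Split $\mathbb R^d$ into two orthogonal subspaces of dimension at least $3$, so that the first basis vector has a component of length $1/\sqrt2$ in each. Write $z=(u,v)$ accordingly. Under the uniform measure, given $|u|=t$, the vectors $u$ and $v$ are independent and uniform on spheres.

A coordinate of a uniform point on a unit sphere in dimension at least $3$ has bounded density. The sections of $\mathcal S$ therefore have measure at most
$$\alpha_t=\frac{C\delta}{t\sqrt{1-t^2}}.$$
We have $\mathbb E\alpha_t^2=O(\delta^2)$, because $t^2$ has a beta distribution with both parameters at least $3/2$.

Every $\psi\in\mathcal E$ is a sum of $H$ products in $(u,v)$. Apply Lemma E.1 on each slice and Cauchy–Schwarz in $t$. Since $\mu$ is comparable to the uniform measure, every measurable $A$ satisfies
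$$\Big(\int_{\mathcal S\cap A}|\psi|\,d\mu\Big)^2\le C\big(H\delta^2+\delta\sqrt{H\mu(A^c)}\big)\int_A\psi^2\,d\mu.\tag{10}$$

*Step 2: choose $A$.* Split the context into halves $J_1$ and $J_2$, and set
$$A=\Big\{z:\ \psi(z)^2\le\sum_{i\in J_1}\psi(x_i)^2\ \text{ for all }\psi\in\mathcal E\Big\}.$$
The leverage of a point $z$ in a finite sample is $\sup_\psi\psi(z)^2/\sum_{z'}\psi(z')^2$, and the leverages sum to at most $H$. A fresh point outside $A$ has leverage above $1/2$ when it is added to $J_1$. By exchangeability, $\mathbb E\mu(A^c)\le CH/n$.

Condition on $J_1$, and let $\ell=\lceil8\log(100H)\rceil$. Consider the quadratic forms $\psi(x_i)^2\mathbf 1_A(x_i)$ for $i\in J_2$, together with $\ell$ copies of $\sum_{J_1}\psi(x_i)^2$. They are independent. Their total expectation is
$$Q(\psi)=|J_2|\int_A\psi^2\,d\mu+\ell\sum_{J_1}\psi(x_i)^2,$$
and each form is at most $Q/\ell$.

The matrix Chernoff bound (Tropp, 2012) states that such a sum is at least $Q/2$ except with probability $He^{-\ell/8}\le1/100$. The sum is also at most $\ell\|\psi\|_n^2$. Hence, outside that event,
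$$n\int_A\psi^2\,d\mu\le C\log(2H)\,\|\psi\|_n^2\qquad\text{for all }\psi\in\mathcal E.\tag{11}$$

*Step 3: bound $I(g)$.* Let $N$ count the points of $J_2$ outside $A$, so that $\mathbb EN\le CH$. Use Cauchy–Schwarz on those points, and apply (2) to $g\mathbf 1_A\mathcal E$ conditionally on $J_1$. This gives
$$\Big|\sum_{i\in J_2}g(x_i)\psi(x_i)\Big|\le\delta\sqrt N\,\|\psi\|_n+n\delta\int_{\mathcal S\cap A}|\psi|\,d\mu+Z\delta\Big(n\int_A\psi^2\,d\mu\Big)^{1/2}.$$
Insert (10) and (11), and apply Markov's inequality to $N$, $Z^2$ and $\mu(A^c)$. Then repeat the argument with the halves exchanged. With probability at least $1/2$,
$$I(g)\le CH\log(2H)\,\delta^2\,(1+\sqrt n\,\delta+n\delta^2).$$

If $H\log2H\le n$, take $\delta=(nH\log2H)^{-1/4}$. Then $n\delta^2\ge1$, so (7) holds and the loss is $\Omega((nH\log2H)^{-1/2})$.

If $H\log2H>n$, take $\delta=n^{-1/3}$. Then $\mathbb E\,I(g)\le\mathbb E\|g\|_n^2=O(1)$, so (7) holds. The loss is $\Omega(n^{-2/3})$, which exceeds the claimed bound. ∎
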